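# Consolidating Virtual Machines with Gaussian Bandwidth Demand on Few Active Servers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online schemes for consolidating virtual machines (VMs) with random bandwidth demand keep many servers active, so that unlike VMs can be held apart. We ask how well one can pack when at most $k$ servers accept new VMs at any time and a closed server is never reopened. Demands are independent Gaussian variables, the violation probability is below 1/2, and performance is measured by the asymptotic worst-case ratio. In the limit of small VMs, the best deterministic ratio is exactly $\sec^2\frac{\pi}{4k+2}$ for every $k$. On lists fixed in advance, randomization divides the excess over 1 by a factor that tends to three as $k$ grows. For VMs of arbitrary size, the best deterministic ratio is $2+(1+o(1))\pi^2/(16k^2)$ and exceeds 2 for every $k$, while the best randomized ratio is exactly 2 for every $k\ge3$.**

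## I. Introduction

VMs that share a network adapter rarely peak together, so they can share a safety margin. Wang, Meng and Zhang [8] model this as Stochastic Bin Packing (SBP) with Gaussian items. They observe that the capacity an item takes up depends on its neighbors, and that exactly full bins can be part of a poor packing.

Their online algorithms therefore sort items into groups and keep one active bin per group. The ratio they prove is $\sqrt2+1$ when the means come from a finite set, and $(1+\epsilon)(\sqrt2+1)$ in general. In the first case the bound falls toward $4/3$ as the items shrink. The number of active bins, however, grows without bound as the smallest mean tends to zero.

An active bin is a running server that is only partly used, so we ask what each one buys. For small items of fixed size the question is empty, since one active bin already gives a ratio tending to 1. Small Gaussian items can also fill every bin, but which items should share a bin remains a real decision.

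We find the following optimal ratios for algorithms with $k$ active bins. Randomized algorithms are evaluated on lists fixed in advance, and $o(1)$ refers to $k\to\infty$.

| | Deterministic | Randomized |
|---|---|---|
| Limit of small items | $\sec^2\frac{\pi}{4k+2}$ for every $k$ | $1+(1+o(1))\frac{\pi^2}{48k^2}$ |
| Arbitrary items | $2+(1+o(1))\frac{\pi^2}{16k^2}$ | $2$ for every $k\ge3$ |

Thus $4/3$ is the exact cost of packing small items with a single active bin. For arbitrary items, three active bins and one random number give a better ratio than any deterministic algorithm with boundedly many active bins. We also show that the special case of [8] is strictly easier than the general one. Its algorithm for finitely many means has worst-case ratio $1.6910\ldots$, which is optimal with boundedly many active bins.

Section II reviews earlier results, and Section III sets up the model. Sections IV and V treat small and arbitrary items. Section VI allows several bin capacities, Section VII evaluates the bounds, and Section VIII states what remains open.

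## II. Related work

### A. Virtual Machine Consolidation

The closest work after [8] is by Breitgand and Epstein [1], who obtain online ratio $2+\epsilon$ and offline ratio 2. These are the best published guarantees we know for the unrestricted Gaussian problem. The idea of separating items by variance-to-mean ratio, which we use throughout, is theirs. Shabtai, Raz and Shavitt [7] use the same ordering for other objectives.

Cohen, Keller, Mirrokni and Zadimoghaddam [2] prove ratio $8/3$ for a class of greedy rules, $9/4$ for First Fit, and $4/3$ in the limit of small items. Approximating a mean-variance parabola by straight lines is also a known technique; see Nikolova [6].

We know of no earlier determination of the optimal ratio as a function of the number of active bins. Our lower bounds cover all algorithms with that many active bins, including those that regroup adaptively or use no groups.

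### B. Bin Packing

For items of fixed size, Lee and Lee [5] show that the best ratio approachable with boundedly many active bins is $T_\infty=1+\frac12+\frac16+\frac1{42}+\cdots=1.6910\ldots$. Woeginger [9] approaches it with far fewer active bins, and Csirik and Johnson [3] reach $1.7$ with two. We use two facts from [5], both only in Theorem 5.

- If $s_i>0$ and $\sum_i s_i\le1$, then $\sum_i1/\lfloor1/s_i\rfloor\le T_\infty$.
- For each $\epsilon>0$ there is a finite set of sizes on which every algorithm with boundedly many active bins has ratio at least $T_\infty-\epsilon$.

Our randomized algorithm for small items borrows the randomly shifted grid of dithered quantization [4].

## III. Problem Formulation

Section III-A defines the model. Section III-B describes an item by two new coordinates, and Section III-C uses them to measure the loss from mixing items.

### A. Stochastic Bin Packing with $k$ Active Bins

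The items of a list $L$ are independent variables $\mathcal N(\mu_i,\sigma_i^2)$ with $\mu_i>0$. Each unit bin may overflow with probability at most $\alpha\in(0,1/2)$. Put $\beta=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function, and represent item $i$ by the vector $z_i=(\mu_i,\beta^2\sigma_i^2)$. The *content* of a bin is the sum $(M,V)$ of its vectors. It is feasible exactly when
$$M+\sqrt V\le1 .$$
Every item is feasible by itself.

Items are placed on arrival and never moved. A bin is *active* from its first item until the algorithm closes it, and closing is permanent. An algorithm is *$k$-bounded* if at most $k$ bins are active at once, counting the bin that receives the current item. Memory and running time are unrestricted.

Let $B$ be the number of bins used and $OPT$ the offline minimum. The *ratio* of an algorithm is $\limsup_{OPT\to\infty}\sup_L \mathbb E[B]/OPT$. The expectation is over the algorithm's random choices, if any.

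### B. Intrinsic Size and Profile

The contents that fill a bin exactly are
$$P_y=\big(y,(1-y)^2\big),\qquad 0\le y\le1 .$$
The slope $(1-y)^2/y$ decreases strictly from $\infty$ to 0. Hence each nonzero $z=(m,v)\ge0$ can be written uniquely as $z=w(z)P_{y(z)}$. Explicitly,
$$w(z)=m+\frac v2+\sqrt{mv+\frac{v^2}4},\qquad y(z)=\frac m{w(z)} .$$
We call $w$ the *intrinsic size* and $y$ the *profile*, and write $w_i,y_i$ for those of item $i$. A content is feasible exactly when its intrinsic size is at most 1.

We consider lists with $w_i\le1/h$ and $y_i\ge b$, for an integer $h\ge1$ and a fixed $b\in[0,1)$. The first condition says that $h$ copies of each item fit in a bin, as in Theorem 2 of [8]. The second bounds the variance-to-mean ratio:
$$\beta^2\sigma_i^2/\mu_i\le(1-b)^2/b .$$
The choices $h=1$ and $b=0$ impose no restriction. As in the theorems of [8], we do not bound $\sigma_i/\mu_i$. This quantity is large for very small items of a fixed profile below 1, which represent bursty VMs.

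Let $R_k(h)$ and $\bar R_k(h)$ be the infimum ratios of deterministic and randomized $k$-bounded algorithms on these lists. Both are nonincreasing in $h$. We denote their limits by $R_k(\infty)$ and $\bar R_k(\infty)$.

Our results are expressed through the angle $\gamma_k\in(0,\frac{\pi}{4k+2}]$ that solves
$$\cos\big((2k+1)\gamma_k\big)=b\cos\gamma_k. \tag{1}$$
It exists and is unique, because $\cos((2k+1)\gamma)/\cos\gamma=\cos2k\gamma-\sin2k\gamma\tan\gamma$ decreases strictly from 1 to 0 on that interval. For $b=0$ we have $\gamma_k=\pi/(4k+2)$. In general $\gamma_k\sim\Theta/(2k)$ as $k\to\infty$, where $\Theta=\arccos b$.

### C. Mixing Profiles Wastes Capacity

For $x\in[0,1)$ define
$$\ell_x(m,v)=\frac{2(1-x)m+v}{1-x^2},\qquad D(x,y)=1+\frac{(x-y)^2}{1-x^2}.$$
We also set $D(1,1)=1$ and $D(1,y)=\infty$ for $y<1$. Substitution gives $\ell_x(P_y)=D(x,y)$, so
$$\ell_x(z)=w(z)\,D(x,y(z))\ge w(z), \tag{2}$$
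with equality exactly when $y(z)=x$.

**Lemma 1.** *Let $Z=\sum_i z_i$ be a sum of nonzero nonnegative vectors. For every $x\in[0,1)$,*
$$\sum_iw_i\le w(Z)\le\sum_iw_iD(x,y_i).$$
*The first inequality is strict unless all the profiles $y_i$ agree.*

*Proof:* The second inequality is (2) together with the linearity of $\ell_x$. If $y(Z)<1$, it is an equality at $x=y(Z)$, which gives the first inequality and its equality case. If $y(Z)=1$, all variances vanish, all profiles equal 1, and $w$ is additive. ■

In particular, the total intrinsic size $S=\sum_{i\in L}w_i$ satisfies
$$S\le OPT. \tag{3}$$

**Example 1.** Eighteen copies of $(1/18,0)$ fill a bin exactly, and so do eighteen copies of $(1/72,1/32)$. Seven of the first and eight of the second also fill a bin, since they sum to $(1/2,1/4)$. A list with 126 and 144 copies can therefore be packed into 15 full bins or into 18 full bins.

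## IV. A Special Case: small items

We begin with the algorithm. It takes a set $X\subset[0,1)$ of reference profiles and is $|X|$-bounded.

> **Algorithm 1** Profile packing with reference set $X$
>
> 1. Assign item $i$ to an $x\in X$ that minimizes $D(x,y_i)$.
> 2. If it fits in the active bin of $x$, place it there.
> 3. Otherwise close that bin, if there is one, and start a new bin for $x$ with item $i$.

Write $D_X(y)=\min_{x\in X}D(x,y)$.

**Lemma 2.** *If $w_i\le\tau$ and $D_X(y_i)\le K$ for all items, and $K\tau<1$, then Algorithm 1 satisfies*
$$B\le\frac{\sum_iw_iD_X(y_i)}{1-K\tau}+|X|\le\frac{S}{1/K-\tau}+|X|.$$

*Proof:* Suppose item $z$ closes a bin of $x$ with content $Z$. By (2), $\ell_x(Z+z)\ge w(Z+z)>1$ and $\ell_x(z)\le K\tau$. Hence $\ell_x(Z)>1-K\tau$. Sum over the closed bins. ■

To choose $X$, we change variables so that the profiles served well by one reference form an arc.

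**Lemma 3.** *Let $X_k=\{\cos2j\gamma_k:1\le j\le k\}$.*

*(i) $D_{X_k}(y)\le\sec^2\gamma_k$ for all $y\in[b,1]$.*

*(ii) For any $x_1,\dots,x_k\in[0,1]$, some $y\in[b,1]$ has $\min_jD(x_j,y)\ge\sec^2\gamma_k$.*

*Proof:* Put $\gamma=\gamma_k$ and $y=\cos\theta/\cos\gamma$. By (1), $y$ ranges over $[b,1]$ as $\theta$ ranges over $[\gamma,(2k+1)\gamma]$. For $x=\cos\psi$ with $0<\psi\le\pi/2$,
$$\begin{aligned}
D(x,y)\le\sec^2\gamma&\iff|y-\cos\psi|\le\tan\gamma\,\sin\psi\\
&\iff\cos(\psi+\gamma)\le\cos\theta\le\cos(\psi-\gamma)\\
&\iff|\psi-\gamma|\le\theta\le\psi+\gamma .
\end{aligned}$$
The intervals for $\psi=2\gamma,4\gamma,\dots,2k\gamma$ cover the range of $\theta$, which proves (i).

The same equivalences hold with strict inequalities. The resulting open interval has length at most $2\gamma$, so it contains at most one of the $k+1$ angles $\gamma,3\gamma,\dots,(2k+1)\gamma$. Likewise, $D(1,y)$ is finite for only one $y$. Each $x_j$ thus rules out at most one of these $k+1$ candidates, and (ii) follows. ■

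A general algorithm has no reference set. The next lemma shows that the current profiles of its active bins act as one.

**Lemma 4.** *Let $r\ge1$ be a real number.*

*(i) If for each $x\in[0,1]^k$ some $y\in[b,1]$ has $\min_jD(x_j,y)\ge r$, then $R_k(\infty)\ge r$.*

*(ii) If some random $y\in[b,1]$ has $\mathbb E\min_jD(x_j,y)\ge r$ for each $x\in[0,1]^k$, then $\bar R_k(\infty)\ge r$.*

*Proof:* For real $N\ge1$ put
$$G_N(x,y)=w(NP_x+P_y)-N .$$
This function is continuous on $[0,1]^2$. By Lemma 1 it is at least 1 and nondecreasing in $N$. We claim that
$$\lim_{N\to\infty}G_N(x,y)\ge D(x,y). \tag{4}$$
This is clear if $x=y=1$. Otherwise the profile $x'$ of $NP_x+P_y$ is below 1, and it tends to $x$ as $N\to\infty$. By (2),
$$G_N(x,y)=N D(x',x)+D(x',y)-N\ge D(x',y),$$
and the right side tends to $D(x,y)$.

Define $F_N(x)=\max_{y\in[b,1]}\min_jG_N(x_j,y)$ in case (i), and $F_N(x)=\mathbb E\min_jG_N(x_j,y)$ in case (ii). These functions are continuous on $[0,1]^k$ and nondecreasing in $N$. Their limit is at least $r$, by (4) and, in case (ii), monotone convergence.

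Fix $\epsilon>0$. The increasing open sets $\{F_N>r-\epsilon\}$ cover the compact cube, so one of them is the whole cube. Fix such an integer $N$. By uniform continuity, there is a finite set $Y\subset(b,1]$ such that rounding any $y\in[b,1]$ to its nearest point in $Y$ changes every $G_N(x,y)$ by less than $\epsilon$.

We present $n$ items $P_{y_i}/h$ with $y_i\in Y$. Packing equal items together and using (3) gives
$$n/h\le OPT\le n/h+|Y|.$$
Just before item $i$, let $x^i\in[0,1]^k$ list the profiles of the active bins, padded with zeros. Define the *score* of the item as $s_i=\min_jG_N(x^i_j,y_i)$.

In case (i), the algorithm is deterministic, so we can choose each $y_i$ with $s_i\ge r-2\epsilon$. In case (ii), we draw the $y_i$ independently from the given distribution and round them to $Y$. Then $y_i$ is independent of $x^i$, so $\mathbb E s_i\ge r-2\epsilon$.

Now consider one bin. Its first $N$ items have total score at most $C=N\max G_N$. When a later item $i$ arrives, Lemma 1 shows that the content is $(N'/h)P_x$ with $N'\ge N$, where $x$ is an entry of $x^i$. The item raises the intrinsic size of the content by
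$$G_{N'}(x,y_i)/h\ge s_i/h .$$
These increases total at most 1. Summing over bins gives
$$\sum_is_i\le(h+C)B. \tag{5}$$

Hence some list of length $n$ has $\mathbb E[B]\ge n(r-2\epsilon)/(h+C)$. Letting $n\to\infty$ shows that the ratio is at least $(r-2\epsilon)h/(h+C)$. Since $C$ does not depend on $h$, we may let $h\to\infty$ and then $\epsilon\to0$. ■

This gives the first main result.

**Theorem 1.** *Let $k\ge1$ and $h\ge2$. On lists with $w_i\le1/h$ and $y_i\ge b$, Algorithm 1 with $X=X_k$ satisfies*
$$B\le\frac{OPT}{\cos^2\gamma_k-1/h}+k. \tag{6}$$
*It is optimal among deterministic $k$-bounded algorithms as $h\to\infty$:*
$$R_k(\infty)=\sec^2\gamma_k .$$
*For $b=0$ this value is $\sec^2\frac{\pi}{4k+2}$.*

*Proof:* We have $\cos^2\gamma_k\ge3/4>1/h$. Lemmas 2 and 3(i), with (3), give (6). Lemmas 3(ii) and 4(i) give the lower bound. ■

The lower bound aims each item between the profiles of the active bins. A randomized algorithm can hide where those profiles are.

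**Theorem 2.** *For fixed $b\in[0,1)$ and $k\to\infty$,*
$$\bar R_k(\infty)=1+\big(\tfrac13+o(1)\big)\gamma_k^2 .$$

*Proof:* Write $y=\cos\phi$, $x=\cos\psi$ and $d=|\phi-\psi|$, with both angles in $[0,\pi/2]$. For $\psi>0$,
$$\sqrt{D(x,y)-1}=\Big|\int_\phi^\psi\frac{\sin u}{\sin\psi}\,du\Big| .$$
Since $\sin u$ increases and $(\sin u)/u$ decreases, the integrand lies between 1 and $u/\psi$. Therefore
$$\sqrt{D(x,y)-1}\ \text{ lies between }\ d\ \text{ and }\ d\,\frac{\phi+\psi}{2\psi}. \tag{7}$$

*Upper bound.* Take $k$ large, and put $J=\lceil\sqrt k\rceil$, $k'=k-4J-1$ and $\Delta=\Theta/k'$. Draw $U$ uniformly from $(0,1)$. Let $X$ consist of the cosines of the angles
$$j\Delta/4\quad(1\le j\le4J),\qquad \min\{(j+U)\Delta,\Theta\}\quad(0\le j\le k').$$
Then $|X|\le k$. Fix $\phi\in[0,\Theta]$.

If $\phi\le J\Delta$, an angle of the first kind lies in $[\phi,\phi+\Delta/4]$. By (7), $D_X(y)\le1+\Delta^2/16$.

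If $\phi>J\Delta$, take the point of $(\mathbb Z+U)\Delta$ nearest to $\phi$. Its distance $d_0$ from $\phi$ is uniform on $[0,\Delta/2]$. Truncating it at $\Theta$ gives an angle of the second kind that is at least $(J-\frac12)\Delta$ and within $d_0$ of $\phi$. By (7), $D_X(y)\le1+(1+1/J)^2d_0^2$.

In both cases $D_X(y)\le2$ for large $k$, and
$$\mathbb E D_X(y)\le1+(1+1/J)^2\Delta^2/12 .$$
Take expectations in the first inequality of Lemma 2, use (3), and let $h\to\infty$. The upper bound follows because $\Delta\sim2\gamma_k$.

*Lower bound.* Fix $\epsilon\in(0,\Theta)$, and let $\phi$ be uniform on $[\epsilon,\Theta]$. By (7), $D(x,y)\ge1+\kappa(d)^2$, where
$$\kappa(d)=\frac d2\Big(1+\frac{\epsilon}{\epsilon+d}\Big).$$
This also holds for $\psi=0$, where $D$ is infinite. The function $\kappa$ is increasing, and $\kappa(d)/d\to1$ as $d\to0$.

Put $d_k=(\Theta-\epsilon)/(2k)$. The probability that $\phi$ lies within $d$ of one of $k$ given angles is at most $d/d_k$. Hence, for any $x_1,\dots,x_k$,
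$$\mathbb E\min_jD(x_j,y)\ge1+\frac1{d_k}\int_0^{d_k}\kappa(u)^2\,du=1+(1-o(1))\frac{d_k^2}3 .$$
Apply Lemma 4(ii), let $k\to\infty$, and then let $\epsilon\to0$. ■

## V. Generic scenarios

We now allow items of any feasible size. The difficult items have intrinsic size just below $1/2$, because two of them fit together only if their profiles are close.

The deterministic algorithm devotes most of its active bins to these items. Put $\rho_j=\sin^2\gamma_j\le1/4$, and fix integers $p,q\ge1$. The four classes below use separate bins, so Algorithm 2 is $(p+q+2)$-bounded.

> **Algorithm 2** Deterministic packing of arbitrary items
>
> 1. *Large*, $w_i>(1-\rho_p)/2$: pack the item alone and close its bin.
> 2. *Medium*, $1/4<w_i\le(1-\rho_p)/2$: use Algorithm 1 with $X_p$.
> 3. *Light*, $\rho_p<w_i\le1/4$: use Algorithm 1 with $\{1/2\}$.
> 4. *Tiny*, $w_i\le\rho_p$: use Algorithm 1 with $X_q$.

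For the lower bound we need $k+1$ items below size $1/2$, no two of which fit together.

**Lemma 5.** *Let $\gamma=\gamma_{k+1}$ and $W=1-\tan^2\gamma$. There are profiles $y_1,\dots,y_{k+1}\in(b,1)$ such that $\frac{W'}2(P_{y_i}+P_{y_j})$ is infeasible whenever $i\ne j$ and $W'>W$.*

*Proof:* Put $A=(\cos2\gamma)^{-1/2}$ and $y_j=A\cos2j\gamma$. These numbers decrease with $j$, and $y_1=\sqrt{\cos2\gamma}<1$. Since $A>1/\cos\gamma$, equation (1) gives
$$y_{k+1}>\cos((2k+3)\gamma)/\cos\gamma=b .$$

For $i<j$, let $\psi=(i+j)\gamma$ and $\lambda=(j-i)\gamma$. Both lie in $[\gamma,\pi/2]$. The average of $y_i$ and $y_j$ is $\bar y=A\cos\psi\cos\lambda$, and half their difference is $\delta=A\sin\psi\sin\lambda$.

The content $(M,V)=\frac W2(P_{y_i}+P_{y_j})$ has $M=W\bar y$ and $V=W((1-\bar y)^2+\delta^2)$. Using $WA^2=\sec^2\gamma$, we get
$$\begin{aligned}
V-(1-M)^2&=W\delta^2-(1-W)(1-W\bar y^2)\\
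&=\tan^2\gamma\,\Big(\frac{\sin^2\psi\sin^2\lambda}{\sin^2\gamma}+\frac{\cos^2\psi\cos^2\lambda}{\cos^2\gamma}-1\Big)\\
&=\frac{(\sin^2\psi-\sin^2\gamma)(\sin^2\lambda-\sin^2\gamma)}{\cos^4\gamma}\ \ge\ 0 .
\end{aligned}$$
Thus $M+\sqrt V\ge1$, and every larger multiple of this content is infeasible. ■

**Theorem 3.** *For every $k\ge1$ and $p,q\ge1$, the deterministic ratios for items of arbitrary size satisfy*
$$R_k(1)\ge2+\tan^2\gamma_{k+1},\qquad R_{p+q+2}(1)\le2+\frac{\rho_p}{1-\rho_p-\rho_q}.$$
*Consequently $R_k(1)>2$ for all $k$, and $R_k(1)=2+(1+o(1))\gamma_k^2$ for fixed $b\in[0,1)$ as $k\to\infty$.*

*Proof:* For the upper bound, put $t=1/(1-\rho_p-\rho_q)\in[1,2]$. Following [5][8], we assign each item an effective occupation $f_i$. It is 1 for a large item, $2w_i$ for a medium or light item, and $tw_i$ for a tiny item.

A medium item assigned to $x$ has $\ell_x(z_i)\le w_i/(1-\rho_p)\le1/2$, by Lemma 3(i). Each closed bin of this class therefore holds at least two items and has occupation above 1. For light items, apply Lemma 2 with $\tau=1/4$ and $K=4/3$, since $D(1/2,y)\le4/3$. For tiny items, apply it with $\tau=\rho_p$ and $K=1/(1-\rho_q)$. Together these give
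$$B\le\sum_if_i+p+q+1 .$$

Now consider a bin of an optimal packing. By Lemma 1 its intrinsic sizes total at most 1, so it holds at most two large items.

- With no large item, its occupation is at most 2.
- With one, its occupation is at most $1+2\cdot\frac{1+\rho_p}2=2+\rho_p$.
- With two, the other items total less than $\rho_p$ and are all tiny. Its occupation is at most $2+t\rho_p$.

Hence $B\le(2+t\rho_p)OPT+p+q+1$.

For the lower bound, take $W'\in(W,1)$ and the $k+1$ item types $\frac{W'}2P_{y_j}$ of Lemma 5. Always present a type that is absent from the active bins. Inductively every bin holds one item, so such a type exists and needs a new bin. Stop when the list contains $n$ disjoint pairs of equal items.

Then, for each pair of profile $y_j$, present one item $(1-W')P_{y_j}$. It completes that pair to a full bin, so $OPT\le n+k+1$. The algorithm has closed at least $2n-k$ bins before these last items arrive. By (3), they occupy at least $n(1-W')$ other bins. Letting $n\to\infty$ and $W'\downarrow W$ gives ratio at least $3-W=2+\tan^2\gamma_{k+1}$.

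Finally, take $q=\lceil\sqrt k\rceil$ and $p=k-q-2$. Then $\rho_q\to0$, and both $\rho_p$ and $\tan^2\gamma_{k+1}$ are asymptotic to $\gamma_k^2$. ■

Randomization removes the excess over 2 entirely. An item of intrinsic size $w$ near $1/2$ only needs to be paired with probability $2-4w$, and one randomly placed reference achieves this for all items at once.

> **Algorithm 3** Randomized packing with three active bins
>
> Initial: draw $\xi$ uniformly from $[0,1]$.
>
> 1. If $w_i\le1/4$, use Algorithm 1 with $\{1/2\}$.
> 2. If $1/4<w_i\le\frac12-\frac14|y_i-\xi|$, put the item in a second bin, which is closed when it holds two items.
> 3. Otherwise pack the item alone and close its bin.

The next lemma and the triangle inequality show that step 2 is always feasible.

**Lemma 6.** *Two items with intrinsic sizes $w,w'$ and profiles $y,y'$ fit together if $w+w'\le1-\frac14|y-y'|$.*

*Proof:* This is immediate if $y=y'$. Otherwise let $y<y'$, $x=(y+y')/2$ and $\delta=(y'-y)/2$. Since $x^2-\delta^2=yy'$,
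$$\frac1{D(x,y)}=\frac1{D(x,y')}=1-\frac{\delta^2}{1-yy'} .$$
The inequality $(1+y)(1-y')\ge0$ gives $1-yy'\ge2\delta$. The displayed quantity is therefore at least $1-\delta/2\ge w+w'$. Now apply Lemma 1. ■

**Theorem 4.** *On every fixed list, Algorithm 3 satisfies $\mathbb E[B]\le2\,OPT+2$. Conversely, $\bar R_k(h)\ge h/(h-1)$ for all $k\ge1$ and $h\ge2$. In particular,*
$$\bar R_k(1)=2\qquad\text{for every }k\ge3 .$$

*Proof:* By Lemma 2, step 1 uses at most one bin more than twice the total intrinsic size of its items. Charge $1/2$ to each item in step 2 and 1 to each item in step 3. This pays for all their bins except possibly one.

If $w_i>1/2$, the charge is below $2w_i$. If $1/4<w_i\le1/2$, the item goes to step 2 when $|y_i-\xi|\le2-4w_i$. This has probability at least $2-4w_i$, so the expected charge is at most $1-\frac12(2-4w_i)=2w_i$. Thus
$$\mathbb E[B]\le2S+2\le2\,OPT+2. \tag{8}$$

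For the converse, present $n$ items $P_y/h$, with profiles drawn independently and uniformly from $N$ distinct values in $(b,1)$. Then $OPT\le n/h+N$. By Lemma 1, a bin holds at most $h$ items, and it holds $h$ only if their profiles agree.

The item that completes such a bin has the same profile as the first item of some active bin. For each arriving item, this has probability at most $k/N$. Therefore
$$n\le(h-1)\,\mathbb E[B]+nk/N .$$
Let $n\to\infty$ and then $N\to\infty$. The last assertion follows from $\bar R_k(1)\ge\bar R_k(2)\ge2$. ■

Combined with (6), this shows that for each fixed $h\ge2$, both $R_k(h)$ and $\bar R_k(h)$ tend to $h/(h-1)$ as $k\to\infty$.

The lower bounds of this section use more distinct means than there are active bins. When the set of means is fixed first, a ratio below 2 is possible, and the first algorithm of [8] already attains the best one.

**Theorem 5.** *If the means belong to a given finite set, Algorithm 1 of [8] has ratio at most $T_\infty=1.6910\ldots$. For each $\epsilon>0$ there is a finite set of means on which every deterministic algorithm with boundedly many active bins has ratio at least $T_\infty-\epsilon$.*

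*Proof:* That algorithm groups items by their mean and by the largest number $j$ of copies that fit in a bin. In our notation $j=\lfloor1/w_i\rfloor$. There are finitely many groups, say $Q$.

Any $j$ items of one group fit together, because $j$ copies of the one with the largest variance do. Hence $B\le\sum_i1/\lfloor1/w_i\rfloor+Q$. By Lemma 1 and the first fact in Section II-B, each optimal bin contributes at most $T_\infty$ to this sum. The lower bound is the second fact, applied with zero variances. ■

## VI. Extension to variable-sized bins

Suppose bins have capacities $0<c_1<\dots<c_s=1$, and a packing costs the total capacity it uses. Let $OPT_v\le OPT$ be the minimum cost.

**Lemma 7.** *A content that fits in capacity $c\le1$ has intrinsic size at most $c$.*

*Proof:* If $M+\sqrt V\le c$, then $M/c+\sqrt{V/c}\le(M+\sqrt V)/c\le1$. So the content divided by $c$ has intrinsic size at most 1. ■

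**Theorem 6.** *For any fixed set of capacities as above, the bounds (6) and (8) hold with $OPT_v$ in place of $OPT$. The optimal small-item ratios in Theorems 1 and 2 are unchanged, even if the online algorithm may use every capacity.*

*Proof:* Lemmas 1 and 7 give $S\le OPT_v$, and all the upper bounds in question were proved against $S$ using unit bins.

In the proof of Lemma 4, Lemma 7 bounds the total score of a bin of capacity $c$ by $hc+C\le(h+C/c_1)c$. Thus (5) holds with the total cost in place of $B$ and $C/c_1$ in place of $C$. Since $OPT_v\le OPT$, the rest of that proof is unchanged. ■

## VII. Numerical Results

The table evaluates the proved formulas for $b=0$, rounded to four decimals. We report no experiments on traffic traces.

| Active bins $k$ | 1 | 2 | 3 | 4 | 7 | 8 |
|---|---|---|---|---|---|---|
| $R_k(\infty)$ | 1.3333 | 1.1056 | 1.0521 | 1.0311 | 1.0110 | 1.0086 |
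| Lower bound on $R_k(1)$ | 2.1056 | 2.0521 | 2.0311 | 2.0207 | 2.0086 | 2.0069 |

In the limit of small items, a second active bin removes more than two thirds of the worst-case waste. Eight active bins are necessary and sufficient for a deterministic algorithm to come within 1% of the optimum. If twenty copies of each VM fit on a server, (6) gives a ratio below $1.088$ with four active bins.

## VIII. Conclusion

For independent Gaussian demands, the number of active servers limits packing quality even when every server can be filled. In the limit of small items, the deterministic problem reduces to covering an arc by $k$ equal pieces, and the optimal ratio is $\sec^2\frac{\pi}{4k+2}$. For arbitrary items, the optimal randomized ratio is 2 for every $k\ge3$, and no deterministic $k$-bounded algorithm attains it.

For the deterministic ratio on arbitrary items and the randomized ratio on small items, we have determined only the leading term of the excess as $k$ grows. Their exact values for each $k$ remain open, as does the question of whether two active bins suffice for randomized ratio 2.
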